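# Learning Functional Distributions with Private Labels under Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of label distributions when features are public, each label passes through an $\epsilon$-locally private kernel, and no hypothesis is assumed to generate the labels. Wu, Wang, Grama and Szpankowski (2023) left this misspecified case open. We determine its worst-case rate over *log-concave* classes, which include logistic regression and conditional exponential families. With $D$ parameters and $M$ labels, the minimax regret is
$$\epsilon^{-1}\sqrt{\min\{M,D^2\}\,D\,T}$$
up to logarithms and a factor $D^{o(1)}$, once the norm bound is at least $D^3$. On the class attaining the lower bound, the well-specified risk is at most the same expression with $\min\{M,D\}$. Misspecification therefore has a polynomial price under label privacy. A polynomial-time algorithm using one bit per label attains the rate for all log-concave classes with $M\ge D^2$. A second polynomial-time algorithm attains it for binary logistic regression under randomized response.

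## 1. Introduction

Suppose a clinic forecasts which of many possible outcomes a patient will have. The risk factors are public, and the patient randomizes the outcome before reporting it. The clinic fits a model such as logistic regression, but the model is only an approximation. Its coefficients may also be large, since some outcomes are nearly impossible for some patients. How well can the clinic compete with the best parameter?

Wu et al. (2023) introduced this online problem for labels drawn from a hypothesis in the class. Their predictor averages over a cover of the class and then inverts the noise. The analysis compares divergences from the true hypothesis, and they identify misspecification as requiring new techniques. For logistic regression their predictor also takes exponential time.

Sublinear misspecified regret can be obtained by debiasing truncated losses. The harder question is the correct rate. Debiasing pays polynomially in the number of labels $M$, while private gradient descent pays linearly in the norm bound $B$. Both can be exponential in the dimension.

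**Our contributions.**

1. We determine the worst-case misspecified regret of log-concave classes for every size of label set (Theorem 3.1). The cost of additional labels keeps growing until $M=D^2$, although a gradient has only $D$ coordinates.
2. We exhibit a class whose misspecified regret exceeds its well-specified risk by a factor $D^{1/2-o(1)}$.
3. We give a polynomial-time predictor for every log-concave class, with regret depending only logarithmically on $M$ and $B$ (Theorem 3.3).
4. For two labels, we attain the logistic regression bound of Wu et al. (2023, Theorem 3.13) in polynomial time and for arbitrary labels (Theorem 3.6).

**Related work.** Sima et al. (2024) show that the worst-case well-specified risk with unboundedly many labels is $\tilde\Theta(\epsilon^{-1}\sqrt{|\mathcal F|T})$. Applied to a cover, this is exponential in $D$. For convex losses, gradient methods give $O(\epsilon^{-1}B\sqrt{\min\{M,D\}T})$ (Duchi et al., 2018; Chua et al., 2026). Chen and Rakhlin (2025) give general complexity measures for private decision making, with exponential-time algorithms. Chen et al. (2025) rescale features to handle ill-conditioned private regression on i.i.d. data.

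Without noise, log-concave sampling gives efficient logistic regret logarithmic in $B$ (Foster et al., 2018; see also Di Gennaro et al., 2026). Diakonikolas et al. (2024) use reweighted convex losses for noisy online halfspaces, with polynomial dependence on the inverse margin. We credit further techniques where they are used.

## 2. Problem Formulation

Let $|\mathcal Y|=M$, and let $\mathcal W$ be the Euclidean unit ball of $\mathbb R^D$. Throughout, $T\ge3$, $B\ge1$, $0<\epsilon\le1$ and $L=\log(MT)$. The letter $C$ denotes absolute constants. We write $\|X\|_{\psi_1}$ for the least $\kappa$ with $\mathbb Ee^{|X|/\kappa}\le2$.

**Definition 2.1.** A class $\mathcal F=\{p_w:\mathcal X\to\Delta(\mathcal Y)\}_{w\in\mathcal W}$ is *$(D,B)$-log-concave* if every loss $\ell(w;x,y)=-\log p_w(x)[y]$ is convex, differentiable and $B$-Lipschitz in $w$. A feature may also give a label probability zero under all $w$. Such labels never occur, and their gradients are set to zero.

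**Example 2.2 (Logistic Regression).** Softmax regression with $\|x\|\le1$ and a $d\times M$ weight matrix of Frobenius norm at most $B$ is $(dM,\sqrt2B)$-log-concave after rescaling. The *binary logistic class* has features $\|v\|\le1$, labels $s=\pm1$ and loss
$$\ell^{\rm bin}(w;v,s)=\log(1+e^{-sz})=\phi(z)-sz/2,$$
where $z=B\langle w,v\rangle$ and $\phi(z)=\log(2\cosh(z/2))$.

**Example 2.3 (Structured Labels).** Conditional exponential families with bounded statistics are log-concave. So are products of softmax factors, such as ranking models and autoregressive linear models. Here $M$ is typically exponentially large.

**Example 2.4 (Two-Stage Model).** Let $N_0=\lfloor(M-1)/2\rfloor$ and use the labels $0,\pm1,\dots,\pm N_0$. A feature consists of a distribution $q$ on $\{0,\dots,N_0\}$ and vectors $v_1,\dots,v_{N_0}$ of norm at most one. The class $\mathcal F^\star$ is given by
$$p_w(x)[0]=q_0,\qquad p_w(x)[si]=q_i\,e^{-\ell^{\rm bin}(w;v_i,s)}.$$
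Thus the label names a question $i$ and gives a logistic answer $s$ to it.

**Online learning with private labels.** In round $t$, Nature chooses $(x_t,y_t)$ and reveals $x_t$. The predictor announces $\hat p_t\in\Delta(\mathcal Y)$ and a kernel $\mathcal K_t$, then receives $\tilde y_t\sim\mathcal K_t(y_t)$. The kernel must be $\epsilon$-private: the output laws of any two labels are within a factor $e^\epsilon$. Nature may use all earlier predictions, kernels and messages. Define
$$\mathsf{Reg}_T(\mathcal F)=\inf_{\text{predictor}}\ \sup_{w,\ \text{Nature}}\ \mathbb E\sum_{t=1}^T\log\frac{p_w(x_t)[y_t]}{\hat p_t[y_t]}.$$
Requiring $y_t\sim p_w(x_t)$ gives the well-specified KL-risk $r_T^{\mathsf{KL}}(\mathcal F)$, still with adaptive features.

**Randomized response.** The kernel $\mathcal K_\eta$ of Wu et al. replaces the label, with probability $\eta$, by a uniformly chosen different label. Let $c_\eta=1-M\eta/(M-1)>0$. The vector
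$$\hat e=c_\eta^{-1}\big(e_{\tilde y}-\tfrac{\eta}{M-1}\mathbf 1\big)$$
has mean $e_y$ and satisfies $\|\hat e\|_1\le2/c_\eta$.

**The one-bit kernel** (Duchi et al., 2018). To release $a\in\mathbb R^k$ with $\|a\|\le1$, draw a public uniform unit vector $\theta$. Send a sign with mean $\tanh(\epsilon/2)\,\|a\|\operatorname{sign}\langle a,\theta\rangle$. This is $\epsilon$-private. Let $\hat a$ be that sign times $\varrho\theta$, where
$$\varrho=\big(\tanh(\epsilon/2)\,\mathbb E|\theta_1|\big)^{-1}\le3\sqrt k/\epsilon.$$
Then
$$\mathbb E\hat a=a,\qquad\|\hat a\|=\varrho,\qquad\mathbb E\hat a\hat a^\top\preceq9\epsilon^{-2}I,\qquad\|\langle\hat a,u\rangle\|_{\psi_1}\le C\|u\|/\epsilon.\tag{1}$$

## 3. Main Results

### 3.1. The minimax regret

**Theorem 3.1.**

*(i) Every $(D,B)$-log-concave class satisfies*
$$\mathsf{Reg}_T(\mathcal F)\le C\epsilon^{-1}L\sqrt{\min\{M,D^2\}\,DT\log(BT)}.$$

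*(ii) For all sufficiently large $D$, all $M\ge3$ and all $B\ge D^3$,*
$$\mathsf{Reg}_T(\mathcal F^\star)\ge D^{-o(1)}\min\Big\{T,\ \epsilon^{-1}\sqrt{\min\{M,D^2\}\,DT}\Big\},$$
*where $o(1)$ depends on $D$ alone.*

*(iii) The same class satisfies*
$$r^{\mathsf{KL}}_T(\mathcal F^\star)\le C\epsilon^{-1}L\sqrt{\min\{M,D\}\,DT\log(BT)}.$$

**Remark 3.2.** Take $M=D^2$, $B=D^3$, and $T\ge D^3/\epsilon^2$ polynomial in $D$. Parts (ii) and (iii) then differ by a factor $D^{1/2-o(1)}$. Without privacy, the Bayesian mixture achieves $O(D\log(BT))$ in both settings.

### 3.2. Large label sets via space dilation

**Theorem 3.3.** *For every $(D,B)$-log-concave class, Algorithm 1 with the one-bit kernel has regret at most*
$$C\epsilon^{-1}D^{3/2}L\sqrt{T\log(BT)}.$$
*Each round uses one gradient and $\operatorname{poly}(D,\log T)$ further arithmetic operations. With the fixed kernel $\mathcal K_\eta$ and $M$ gradients per round, its regret is at most $Cc_\eta^{-1}DL\sqrt{T\log(BT)}$.*

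The algorithm combines Blackwell's conic strategy (Abernethy et al., 2011) with space dilation (Shor, 1985; Dunagan and Vempala, 2008). A long gradient is normalized, and space is stretched along it. Unlike the ellipsoid method, the analysis does not keep the comparator inside a shrinking region. This is what permits arbitrary labels.

> **Algorithm 1: Private Dilation Predictor**
>
> **Input:** a noise scale $\sigma\ge1$. Set $n=D+1$, $\Gamma=\log(1+TB^2)$, $\beta=\sigma^{-1}\sqrt{\Gamma/T}$ and $\rho=(1+3\beta^2\sigma^2)^{-1}$. Write $\bar w=(w,1)$ and $\mathcal C=\{c\bar w:c\ge0,\ w\in\mathcal W\}$.
>
> If $T<32n\Gamma$, always predict uniformly. Otherwise start with $S=I_n$ and $h=0$, and in each round:
>
> 1. Let $w_t\in\mathcal W$ be such that $h$ is a nonnegative multiple of $S\bar w_t$. Predict $\hat p_t=(1-\frac1T)p_{w_t}(x_t)+\frac1{TM}\mathbf 1$.
> 2. The label determines $g=\nabla\ell(w_t;x_t,y_t)/L$, $\gamma=(-g,\langle g,w_t\rangle)$ and $\xi=S^{-\top}\gamma$.
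> 3. If $\|\xi\|\le2$, put $(a,H)=(\xi,0)$. Otherwise put $a=\xi/\|\xi\|$ and $H=aa^\top$.
> 4. Receive a private unbiased estimate $(\hat a,\hat H)$. Set $S'=\rho(I+\beta\hat H)S$ and $h'=h+\beta\hat a$.
> 5. If $\|h'\|>1/2$, *reset* $(S,h)\leftarrow(S'/4,0)$. Otherwise set $S\leftarrow S'$, and let $h$ be the Euclidean projection of $h'$ onto $S'\mathcal C$.

*Proof of Theorem 3.3.* Conditionally on the past and on $(x_t,y_t)$, we need
$$\mathbb E\|\hat a\|^2\le\sigma^2,\qquad\mathbb E\hat H^\top\hat H\preceq\sigma^2I,\qquad\|\hat a\|,\|\hat H\|_F\le\sigma\sqrt{2n}.\tag{2}$$
Apply the one-bit kernel to $(a,H)/2\in\mathbb R^{n+n^2}$ and double the result. By (1), this gives (2) with $\sigma=6\sqrt n/\epsilon$. Under $\mathcal K_\eta$, the estimate $\sum_y\hat e[y]\,(a(y),H(y))$ gives (2) with $\sigma=4/c_\eta$.

We prove regret at most $12Ln\sigma\sqrt{T\Gamma}+2$. Uniform prediction achieves this when $T<32n\Gamma$. Otherwise $\beta\|\hat a\|$ and $\beta\|\hat H\|_F$ are at most $1/4$. The algorithm thus maintains $\det S>0$, $h\in S\mathcal C$ and $\|h\|\le1/2$. Also $\langle a,h\rangle=0$, because $\langle\gamma,\bar w_t\rangle=0$.

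*Regret in one round.* Fix $w$. Let $z=S\bar w$, $u=\langle a,z\rangle$ and $J=1\{\|\xi\|>2\}$. Note that $\langle\xi,z\rangle=\langle g,w_t-w\rangle$. The predictor loses at most $\min\{L,\ell(w_t;x_t,y_t)+2/T\}$. Since $\ell$ is convex and nonnegative, the regret of the round is at most
$$L\min\{1,\langle\xi,z\rangle\}+2/T\ \le\ L\,(J+u-J|u|)+2/T.\tag{3}$$
The inequality is immediate unless $J=1$ and $u<0$. In that case $\langle\xi,z\rangle=\|\xi\|u\le2u$.

*A potential for the comparator.* Let $\Psi=\|z\|-\langle h,z\rangle\ge\|z\|/2$. The inequality
$$\|z+\delta\|\le\|z\|+\frac{\langle z,\delta\rangle}{\|z\|}+\frac{\|\delta\|^2}{2\|z\|},$$
together with $Ju^2\le J|u|\,\|z\|$, gives
$$\mathbb E\|z+\beta\hat Hz\|\le\|z\|+\beta J|u|+\tfrac12\beta^2\sigma^2\|z\|.$$
Since $\langle h,Hz\rangle=0$, Cauchy–Schwarz gives
$$\mathbb E\langle h',z+\beta\hat Hz\rangle\ge\langle h,z\rangle+\beta u-\beta^2\sigma^2\|z\|.$$
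Hence the potential $\Psi'$ of $(S',h')$ satisfies
$$\mathbb E\Psi'\le\rho\big[(1+3\beta^2\sigma^2)\Psi-\beta(u-J|u|)\big]=\Psi-\rho\beta(u-J|u|).$$

Step 5 does not increase the potential. At a reset, $\|h'\|\le3/4$ implies $\Psi'\ge\|S'\bar w\|/4$. Projection onto a convex cone does not decrease inner products with members of that cone. The potential starts at most $\sqrt2$ and stays nonnegative, so
$$\mathbb E\sum_t(u_t-J_t|u_t|)\le2/\beta.\tag{4}$$

*Counting dilations.* We have $\mathbb E\|h'\|^2\le\|h\|^2+\beta^2\sigma^2$. Projection does not increase the squared norm, and a reset reduces it by more than $1/4$. So the expected number of resets is at most $4\Gamma$.

For $\|X\|_F\le1/2$, the power series gives $\log\det(I+X)\ge\operatorname{tr}X-\|X\|_F^2$. Moreover $\operatorname{tr}H=J$ and $\mathbb E\|\hat H\|_F^2\le n\sigma^2$. Accounting also for $\rho$ and the resets, the final matrix satisfies
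$$\mathbb E\log\det S\ge\beta\,\mathbb E\sum_tJ_t-(1+3+4\log4)\,n\Gamma.$$

When $J=1$ we have $\|S^\top a\|=\|\gamma\|/\|\xi\|\le B/\sqrt2$. Therefore
$$\mathbb E\|S'\|_F^2\le\rho^2\big[(1+\beta^2\sigma^2)\|S\|_F^2+2\beta J\|S^\top a\|^2\big]\le\|S\|_F^2+B^2.$$
The AM–GM and Jensen inequalities now give $\mathbb E\log\det S\le n\Gamma/2$ at the end. Thus $\mathbb E\sum_tJ_t\le11n\Gamma/\beta$. Combining this with (3) and (4) proves the regret bound.

Step 5 is a projection onto a quadratic cone. It suffices to compute a point of the cone with norm at most $\|h'\|$ and within $\beta^2\sigma^2$ of the projection. This multiplies $\Psi$ by at most $1+2\beta^2\sigma^2$. Dividing $\rho$ by that factor changes only the constants. ∎

### 3.3. Exponential weights with reweighted losses

We use two lemmas, proved in Appendix A. The first is the standard analysis of exponential weights with unbiased loss estimates (cf. Weissman and Merhav, 2001). In this subsection assume $T\ge4D\log(BT)$. Otherwise uniform prediction already meets every claimed bound.

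**Lemma 3.4.** *Let $\mu_1$ be uniform on $\mathcal W$ and $\mu_{t+1}\propto\mu_te^{-\beta\hat g_t}$, where $\beta=\kappa^{-1}\sqrt{D\log(BT)/T}$ and $\kappa\ge1$. Suppose that, conditionally on a $\sigma$-field containing the past, $\hat g_t$ has a $B$-Lipschitz mean function $g_t$. Suppose also that, under this conditioning, $\|\hat g_t(w')\|_{\psi_1}\le\kappa$ for an independent $w'\sim\mu_t$. Then for every $w$,*
$$\mathbb E\sum_t\big(\mathbb E_{\mu_t}g_t-g_t(w)\big)\le C\kappa\sqrt{DT\log(BT)}.$$

Debiasing the binary logistic loss preserves convexity (Natarajan et al., 2013), but creates noise of size $B$. Truncation removes that noise and destroys convexity. The next lemma scales the loss instead.

**Lemma 3.5.** *Given a distribution $\mu$ on $\mathcal W$ and a feature $v$, put*
$$A_s=\mathbb E_\mu\ell^{\rm bin}(\cdot\,;v,s),\qquad\lambda=\min\Big\{1,\frac{\log T}{\max_sA_s}\Big\},\qquad\hat p[s]\propto e^{-\lambda A_s}.$$
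*Then for all $w$ and $s$,*
$$-\log\hat p[s]-\ell^{\rm bin}(w;v,s)\le\lambda\big(A_s-\ell^{\rm bin}(w;v,s)\big)+1/T.\tag{5}$$
*If $\mu$ is log-concave, then $z=B\langle\cdot,v\rangle$ satisfies $\|\lambda z\|_{\psi_1}\le C\log T$ under $\mu$.*

*Proof of Theorem 3.1(i).* Theorem 3.3 gives the bound with $D^2$. For the bound with $M$, let $f_y(w)=\min\{L,\ell(w;x_t,y)\}$ and predict $\hat p_t[y]\propto\exp(-\mathbb E_{\mu_t}f_y)$. By Jensen's inequality, the normalizer is at most $1+Me^{-L}=1+1/T$. The regret of the round is therefore at most $\mathbb E_{\mu_t}f_{y_t}-f_{y_t}(w)+1/T$.

Release $e_{y_t}\in\mathbb R^M$ by the one-bit kernel, obtaining $\hat a$, and take $\hat g_t=\sum_y\hat a[y]f_y$. By (1), Lemma 3.4 applies with $\kappa=CL\sqrt M/\epsilon$. ∎

*Proof of Theorem 3.1(iii).* The bound with $M$ follows from (i). For the bound with $D$, we keep $\mu_t$ log-concave. Apply Lemma 3.5 to $\mu_t$ and each $v_i$, obtaining $\lambda_i$, $z_i$ and $\hat p^{(i)}$. Predict $\hat p_t[0]=q_0$ and $\hat p_t[si]=q_i\hat p^{(i)}[s]$.

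Let $\Sigma=\mathbb E_{\mu_t}ww^\top$. Encode the label $si$ by $a=s\lambda_iB\Sigma^{1/2}v_i$, and the label $0$ by $a=0$. Lemma 3.5 gives $\|a\|\le C\log T$. The one-bit kernel then yields an unbiased $\hat a$ of norm at most $C\epsilon^{-1}\sqrt D\log T$. Use the convex function
$$\hat g_t(w)=\sum_{i\ge1}q_i\lambda_i\phi(z_i(w))-\tfrac12\langle\hat a,\Sigma^{-1/2}w\rangle.$$

Because the model is well specified, $|y_t|$ has law $q$. Averaging over both the label and the kernel thus gives
$$g_t(w)=\sum_{i\ge1,\,s}\Pr[y_t=si]\,\lambda_i\,\ell^{\rm bin}(w;v_i,s).$$
By (5), the KL-risk of the round is at most $\mathbb E_{\mu_t}g_t-g_t(w)+1/T$ at the true $w$.

The linear term of $\hat g_t$ has second moment $\|\hat a\|^2/4$ under $\mu_t$. By Borell's inequality (Appendix A) and Lemma 3.5, Lemma 3.4 applies with $\kappa=C\epsilon^{-1}\sqrt D\log T$. ∎

**Theorem 3.6.** *For the binary logistic class with arbitrary labels observed through $\mathcal K_\eta$, a predictor running in time $\operatorname{poly}(D,T,\log B)$ has regret at most*
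$$Cc_\eta^{-1}\log T\sqrt{DT\log(BT)}.$$

For $\epsilon$-private randomized response, $c_\eta=\tanh(\epsilon/2)$. Appendix D shows that the bound is then optimal up to logarithms when $B\ge C\sqrt D\log T$ and $T\ge D/\epsilon^2$.

*Proof.* Predict as in Lemma 3.5 with $\mu=\mu_t$, and use
$$\hat g_t=\lambda\big(\phi(z)-\tilde y_tz/(2c_\eta)\big).$$
This function is convex, has mean $\lambda\ell^{\rm bin}(\cdot\,;x_t,y_t)$, and satisfies $|\hat g_t|\le1+\lambda|z|/c_\eta$. Lemmas 3.4 and 3.5 give the regret bound.

Only $A_\pm$ need to be computed. For a convex $G$-Lipschitz function $V$ on the ball, the density proportional to $e^{-V}$ can be sampled within total variation $\delta$ using $\operatorname{poly}(D,\log(2+G),\log(1/\delta))$ evaluations and operations (Lovász and Vempala, 2006). Here $G\le BT$.

Apply Lemma 3.5 to the empirical distribution of $T^5$ independent samples, each drawn with $\delta=T^{-8}$. Let $A=\max_sA_s\ge\log2$. By Borell's inequality, each loss has variance at most $CA^2$. So both estimates are within $A/T$ of their targets, except with probability $O(T^{-3})$.

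In such a round $\lambda A\le2\log T$. The $\psi_1$ bound therefore persists, and (5) incurs an extra $2\log T/T$. For the analysis, set $\hat g_t=0$ from the first inaccurate round onward. The predictor never loses more than $\log T+1$ in a round, so sampling adds $O(\log T)$ to the expected regret. ∎

### 3.4. The lower bound

Nature hides a uniform $b\in\{\pm1\}^D$ and uses labels that are almost independent of each single coordinate of $b$. As in planted constraint satisfaction (Feldman et al., 2018), such labels initially reveal little. However, partial knowledge of $b$ makes further learning faster. Nature prevents this by publishing hints that keep the posterior regular, and by recentering its labels at the posterior mean.

Call a distribution $\mu$ on $\{\pm1\}^D$ with mean $m$ *regular* if $\chi=b-m$ satisfies
$$\mathbb E_\mu e^{\langle a,\chi\rangle}\le e^{C_0\|a\|^2},\qquad\operatorname{Var}_\mu(\chi^\top\Delta\chi)\le C_0\|\Delta\|_F^2\tag{6}$$
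for all vectors $a$ and matrices $\Delta$. Here $C_0$ is an absolute constant. The next three lemmas are proved in Appendices B–D.

**Lemma 3.7 (Hints).** *Before each round, Nature can publish a random hint such that the resulting posterior $\mu_t$ of $b$ is regular, and its mean satisfies*
$$\mathbb E\|m_t\|^2\le4\sum_{t'<t}I(b;\tilde y_{t'}\mid\text{public record before }\tilde y_{t'}).$$
*Here the features must be functions of the public record, which includes the hints.*

**Lemma 3.8 (Questions).** *There is $\Xi=D^{o(1)}\ge1$ with the following property for large $D$. Let $\mu$ be regular with $\|m\|^2\le D/32$, and let $1\le N\le D^2$. Then there are vectors $u_1,\dots,u_N$ of norm at most $D^{5/2}$ and functions $r_{\pm i}:\{\pm1\}^D\to[0,\Xi]$ such that:*

- *(a) $r_{si}(b)>0$ implies $s\langle u_i,b\rangle=2$;*
- *(b) $\frac1{2N}\sum_y(\mathbb E_\mu r_y-1)^2\le\Xi/D$;*
- *(c) $\operatorname{Var}_\mu\big(\frac1{2N}\sum_yf(y)r_y\big)\le\Xi/N$ whenever $|f|\le1$.*

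**Lemma 3.9 (Contraction).** *If $\tilde y$ is an $\epsilon$-private release of $y$, then*
$$I(b;\tilde y)\le9\epsilon^2\max_{|f|\le1}\operatorname{Var}\big(\mathbb E[f(y)\mid b]\big).$$

*Proof of Theorem 3.1(ii).* Take $w=b/\sqrt D$, $N=\min\{N_0,D^2\}$ and
$$\alpha=\frac1{100\,\Xi}\min\Big\{1,\ \epsilon^{-1}\sqrt{DN/T}\Big\}.$$
Nature generates the hints of Lemma 3.7. Showing them to the predictor can only help it. Call round $t$ *active* if $\|m_t\|^2\le D/32$.

In an inactive round, Nature plays $q_0=1$ and $y_t=0$. This reveals nothing and has nonnegative regret.

In an active round, Nature applies Lemma 3.8 to $\mu_t$. It draws $y_t=si$ with probability $\alpha r_{si}(b)/(2N)$, and $y_t=0$ otherwise. The feature has $v_i=\sqrt D\,u_i/B$ for $i\le N$, and $q$ is the law of $|y_t|$ when $b\sim\mu_t$. This feature is admissible since $B\ge D^3$, and it depends only on the public record.

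By Lemmas 3.8(c) and 3.9, each message carries at most $36\epsilon^2\alpha^2\Xi/N$ nats. Lemma 3.7 then gives $\mathbb E\|m_t\|^2\le D/64$. So every round is active with probability at least $1/2$.

Condition on the public record in an active round. The predictor's expected loss is at least the entropy of $y_t$. Binary entropy is at least $\min\{p,1-p\}$, so by (b) this loss is at least
$$\mathsf H(q)+\frac\alpha{2N}\sum_{i=1}^N\min_s\mathbb E_{\mu_t}r_{si}\ \ge\ \mathsf H(q)+\alpha\big(\tfrac12-o(1)\big),$$
where $\mathsf H$ denotes entropy. By (a) and (b), the comparator's expected loss is
$$\mathsf H(q)+(1-q_0)\log(1+e^{-2})\le\mathsf H(q)+\alpha(0.13+o(1)).$$
An active round thus contributes regret at least $\alpha/3$. The total is at least $\alpha T/6$ on average over $b$, and hence for some fixed $b$. Finally, $N\ge\min\{M,D^2\}/4$. ∎

## 4. Discussion and Extension

The proofs show where the price of misspecification arises. In the well-specified two-stage model, the predictor knows how often each question occurs, so the user need only release a $D$-dimensional vector. Under misspecification it must also learn which directions to rescale, and Algorithm 1 does so by releasing a matrix. The lower bound shows that the resulting cost is unavoidable.

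Three questions remain.

- The lower bound loses a factor $D^{o(1)}$ and uses a Nature that observes past messages. We do not determine the rate against an oblivious Nature.
- We attain the optimal rate in polynomial time for $M\ge D^2$ and for binary logistic regression. For softmax regression with a fixed $M\ge3$, our efficient bound is larger by a factor $\sqrt D$.
- We prove Theorem 3.1(iii) only for $\mathcal F^\star$. We do not know whether it holds for every log-concave class.

## A. Proofs of Lemmas 3.4 and 3.5

*Proof of Lemma 3.4.* Let $Z=\mathbb E_{\mu_1}\exp(-\beta\sum_t\hat g_t)=\prod_t\mathbb E_{\mu_t}e^{-\beta\hat g_t}$. We have $\beta\kappa\le1/2$ and $e^{-x}\le1-x+x^2e^{|x|}$. Hence
$$\mathbb E\log Z\le-\beta\,\mathbb E\sum_t\mathbb E_{\mu_t}g_t+C\beta^2\kappa^2T.$$
Now restrict the integral defining $Z$ to $(1-\delta)w+\delta\mathcal W$, with $\delta=1/(BT)$. Jensen's inequality and the Lipschitz bound give
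$$\mathbb E\log Z\ge-D\log(BT)-\beta\,\mathbb E\sum_tg_t(w)-2\beta.$$
Comparing the two bounds proves the lemma. ∎

*Proof of Lemma 3.5.* If $\lambda=1$, Jensen's inequality gives $\sum_se^{-\lambda A_s}\le1$. Otherwise one term equals $1/T$ and the other is at most $1$. In both cases $-\log\hat p[s]\le\lambda A_s+1/T$. Since $\ell^{\rm bin}\ge\lambda\ell^{\rm bin}$, (5) follows.

Next, $\lambda\,\mathbb E_\mu|z|\le\lambda(A_++A_-)\le2\log T$. Borell's (1974) inequality states that $\|z\|_{\psi_1}\le C\,\mathbb E_\mu|z|$ for linear $z$ and log-concave $\mu$. This gives the last claim. ∎

## B. Proof of Lemma 3.7

The aim is that of the low-entropy decompositions of Eldan (2020) and Göös et al. (2016). We choose hints by the log-optimal portfolio condition (Bell and Cover, 1988), which makes their information costs telescope.

**Scores.** Fix a small constant $\tau\le1/12$, and then a large constant $C_1\ge2/\tau^2$. A hint is a pair $\omega=(c,Q)$, where $c\in\mathbb R^D$ and $Q$ is symmetric with $\|Q\|_{\rm op}\le\tau/2$. With $P=\tau I-Q$, define
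$$\begin{aligned}\zeta_\omega(b)&=\tau D-(b-c)^\top P(b-c)-\operatorname{tr}Q-C_1\|Q\|_F^2\\&=2\langle Pc,b\rangle-c^\top Pc+\langle Q,bb^\top-I\rangle-C_1\|Q\|_F^2.\end{aligned}$$

For uniform $b$ we have $\mathbb Ee^{\langle a,b\rangle}\le e^{\|a\|^2/2}$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives $\mathbb Ee^{\langle A,bb^\top-I\rangle}\le e^{C\|A\|_F^2}$ whenever $\|A\|_{\rm op}$ is below an absolute constant. By Cauchy–Schwarz and $P\preceq I/8$,
$$\mathbb E_{\rm unif}\,e^{2\zeta_\omega}\le\exp\big(16\|Pc\|^2-2c^\top Pc+(8C-2C_1)\|Q\|_F^2\big)\le1.\tag{7}$$

**Choosing the hint.** Let $\mu$ be the current posterior. The functions $e^{\zeta_\omega}$, together with $0$, form a compact subset of $\mathbb R^{2^D}$. Let $F$ maximize $\mathbb E_\mu\log F$ over its convex hull. Then $F=\sum_\omega\pi_\omega e^{\zeta_\omega}$ for a finitely supported probability vector $\pi$. First-order optimality gives $\mathbb E_\mu[e^{\zeta_{\omega'}}/F]\le1$ for every $\omega'$, with equality on the support of $\pi$.

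Nature publishes $\omega$ with probability $\pi_\omega e^{\zeta_\omega(b)}/F(b)$. The hint has marginal law $\pi$, and the new posterior is $\mu'=\mu e^{\zeta_\omega}/F$. Consequently
$$\mathbb E_{\mu'}e^{\zeta_{\omega'}-\zeta_\omega}\le1\qquad\text{for all }\omega'.\tag{8}$$

**Regularity.** Taking $\omega'=(c+P^{-1}a/2,Q)$ in (8) gives
$$\mathbb E_{\mu'}e^{\langle a,b-c\rangle}\le e^{a^\top P^{-1}a/4}\le e^{\|a\|^2/(2\tau)}.$$
Thus $c$ is the mean of $\mu'$, the first part of (6) holds, and the covariance satisfies $\Sigma\preceq I/\tau$.

Next take $\omega'=(c,Q')$. By (8) and Jensen's inequality, $Q$ maximizes $\langle Q',\Sigma-I\rangle-C_1\|Q'\|_F^2$ among admissible $Q'$. The unconstrained maximizer $(\Sigma-I)/(2C_1)$ has operator norm at most $\tau/4$. So it equals $Q$ and is an interior point.

For all small symmetric $\Delta$, inequality (8) with $Q'=Q+\Delta$ now reads
$$\mathbb E_{\mu'}e^{\langle\Delta,\chi\chi^\top-\Sigma\rangle}\le e^{C_1\|\Delta\|_F^2}.$$
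Expanding to second order gives the second part of (6).

**Information cost.** Put $\omega_0=(0,0)$, so that $\zeta_{\omega_0}=0$. By optimality of $F$, the information carried by hint $t$ is
$$\mathbb E[\zeta_{\omega_t}(b)-\log F(b)]\le\mathbb E\zeta_{\omega_t}(b)-\mathbb E\zeta_{\omega_{t-1}}(b).$$
Let $I_t$ be the information about $b$ in the public record through hint $t$. Let $I_t'$ be the sum in the lemma. Features, predictions and kernels add no information, so the chain rule gives $I_t\le\mathbb E\zeta_{\omega_t}(b)+I_t'$.

The variational formula for KL-divergence and (7) give $2\,\mathbb E\zeta_{\omega_t}(b)\le I_t$. Hence $I_t\le2I_t'$. The same formula, applied to $\langle m_t,b\rangle-\|m_t\|^2/2$, gives $\mathbb E\|m_t\|^2\le2I_t$. ∎

## C. Proof of Lemma 3.8

Let $U=\{i:|m_i|\le1/4\}$ and $n=|U|\ge D/2$. We build one random question and then sample $N$ copies.

**Step 1: an almost unbiased distribution on a hyperplane.** Alon and Vũ (1997) show that there is an invertible $K\times K$ sign matrix $A$ whose inverse has an entry of magnitude $K^{(1/2+o(1))K}$. Threshold functions with very large weights play a similar role in De et al. (2014).

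Take $K=\lceil3\log D/\log\log D\rceil$, so that this magnitude exceeds $D$. Let $\lambda^\top$ be the row of $A^{-1}$ containing that entry. Negating rows of $A$, we may assume $\lambda\ge0$.

Let $g\in\{\pm1\}^K$ be a row of $A$ drawn with probabilities proportional to $\lambda$, and let $\theta=A^{-1}\mathbf 1$. Since $\lambda^\top A$ is a coordinate vector,
$$\langle\theta,g\rangle=1,\qquad\|\mathbb Eg\|_\infty\le1/D,\qquad\|\theta\|_\infty\le K^{K/2}\le D^2.\tag{9}$$
The last bound uses Cramer's rule and Hadamard's inequality.

**Step 2: cancelling the posterior means.** Let $G=2\lceil\sqrt{\log\log D}\rceil$ and $\Lambda=D^{4/G}$. By pigeonhole, some set of at least $n^G/D^2$ tuples in $U^G$ has all its sums $\sum_jm_{i_j}$ in one interval of length $1/D$. Let $X$ be uniform on this set.

Following Göös et al. (2016), choose a maximal set $I\subseteq[G]$, possibly empty, for which some value $x_I$ has
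$$\Pr[X_I=x_I]\ge(\Lambda/n)^{|I|}.$$
This probability is at most $D^2n^{-|I|}$, so $|I|\le G/2$. Condition on $X_I=x_I$ and discard those positions, leaving a tuple of length $l\in[2,G]$. By maximality, any $j$ of its positions take prescribed values with probability at most $(\Lambda/n)^j$. Its $m$-sum still lies in a fixed interval of length $1/D$.

A *block* consists of two independent such tuples. Positions in the first carry the sign $\varsigma_j=+1$, and positions in the second carry $\varsigma_j=-1$. A *question* consists of $K$ independent blocks. It has $R=2lK=o(\log D)$ positions, with indices $i_1,\dots,i_R$ that may repeat.

The bound $(\Lambda/n)^j$ holds for any $j$ positions of the question. In block $k$, the sum $\delta_k=\sum_j\varsigma_jm_{i_j}$ satisfies $|\delta_k|\le1/D$. Define
$$u=\sum_k\theta_k\sum_{j\in\text{block }k}\varsigma_je_{i_j},\qquad\text{so that }\|u\|\le RD^2\le D^{5/2}.$$

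**Step 3: the likelihoods.** For $s=\pm1$, define a law $\nu_s$ of $z\in\{\pm1\}^R$ as follows. First draw $g$. In block $k$, consider the vector with entries
$$\varsigma_jm_{i_j}+\frac{2sg_k-\delta_k}{2l}.$$
It lies in $[-1,1]^{2l}$ and has sum $2sg_k$. The vertices of this slice of the cube are sign vectors. So we can draw $(\varsigma_jz_j)_j$ with this mean and with sum exactly $2sg_k$. By (9),
$$\sum_k\theta_k\sum_{j\in\text{block }k}\varsigma_jz_j=2s,\qquad|\mathbb E_{\nu_s}z_j-m_{i_j}|\le1/D.$$

Set
$$r_s(b)=\frac{\nu_s(b_{i_1},\dots,b_{i_R})}{\prod_j\frac12(1+m_{i_j}b_{i_j})}\le3^R.$$
Property (a) follows. For $E\subseteq[R]$, write $\chi_E=\prod_{j\in E}\chi_{i_j}$. The Fourier expansion under a product measure on $\{\pm1\}^R$ gives the pointwise identity
$$r_s=1+\sum_{E\ne\emptyset}c_E\chi_E,\qquad c_E=\mathbb E_{\nu_s}\prod_{j\in E}\frac{z_j-m_{i_j}}{1-m_{i_j}^2}.$$
Here $|c_E|\le2^R$ always, and $|c_E|\le2/D$ when $|E|=1$.

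**Step 4: correlations.** For a function $\varphi$ with $\mathbb E_\mu\varphi^2\le1$, put
$$V_j(\varphi)=n^{-j}\big\|\mathbb E_\mu[\varphi\,\chi_U^{\otimes j}]\big\|_F^2.$$
By Cauchy–Schwarz and Step 2, averaging over the random question gives
$$\mathbb E\big(\mathbb E_\mu[\varphi(r_s-1)]\big)^2\le16^R\Big(D^{-2}+\max_{2\le j\le R}\Lambda^jV_j(\varphi)\Big).\tag{10}$$

Let $b'$ be an independent copy of $b$, so that $\|\chi'_U\|\le2\sqrt n$. The first part of (6) gives
$$V_j=\mathbb E\Big[\varphi(b)\varphi(b')\Big(\frac{\langle\chi_U,\chi_U'\rangle}n\Big)^j\Big]\le\Big[\mathbb E\Big(\frac{\langle\chi_U,\chi_U'\rangle}n\Big)^{2j}\Big]^{1/2}\le(Cj/n)^{j/2}.\tag{11}$$

If $\varphi$ has mean zero, we can improve the cases $j=2,3$. The second part of (6) gives $V_2\le C/n^2$ by duality.

For $j=3$, let $a_i=\mathbb E_\mu[\varphi\chi_i]$. By (6), $\sum_ia_i^2\le C$ and $\|\mathbb E_\mu\chi_U^{\otimes2}\|_F^2\le Cn$. Applying the bound for $j=2$ to $(\varphi\chi_i-a_i)/2$ yields
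$$\big\|\mathbb E_\mu[\varphi\chi_i\chi_U^{\otimes2}]\big\|_F^2\le C+Cna_i^2.$$
Summing over $i\in U$ gives $V_3\le C/n^2$.

Both $16^R$ and $R\Lambda^2$ are $D^{o(1)}$. By (11), the right side of (10) is thus at most $D^{-1+o(1)}$ for $\varphi=1$. For mean-zero $\varphi$ it is at most $D^{-2+o(1)}$, using (11) for $j\ge4$.

**Step 5: sampling.** Rudelson's (1999) inequality, applied in the span of the samples after symmetrization, gives the following. If $X_1,\dots,X_N$ are i.i.d. vectors of norm at most $\bar r$ in a Euclidean space, then
$$\mathbb E\sup_{\|\varphi\|\le1}\frac1N\sum_i\langle\varphi,X_i\rangle^2\le2\sup_{\|\varphi\|\le1}\mathbb E\langle\varphi,X_1\rangle^2+\frac{C\bar r^2\log(2N)}N.$$

Draw $N$ independent questions. For each $s$, apply this in $L^2(\mu)$ to $X_i=r_{si}-\mathbb E_\mu r_{si}$, with $\bar r=3^R$. By Step 4 and $N\le D^2$, the right side is at most $D^{o(1)}/N$. Step 4 also bounds the expectation of the left side of (b) by $D^{-1+o(1)}$.

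By Markov's inequality, one realization meets all these bounds up to a constant factor. This gives (b). It also gives (c), because by Cauchy–Schwarz
$$\operatorname{Var}_\mu\Big(\frac1{2N}\sum_yf(y)r_y\Big)\le\sup_{\|\varphi\|\le1}\frac1{2N}\sum_y\langle\varphi,r_y-\mathbb E_\mu r_y\rangle^2.\qquad∎$$

## D. Contraction and the Two-Label Lower Bound

*Proof of Lemma 3.9.* This is the standard argument of Duchi et al. (2018). Let $k(o\mid y)$ be the output density relative to the output law of a fixed label. Then $k\in[e^{-\epsilon},e^\epsilon]$. Bounding KL-divergence by $\chi^2$-divergence gives
$$I(b;\tilde y)\le\int\frac{\operatorname{Var}\big(\mathbb E[k(o\mid y)\mid b]\big)}{\mathbb E\,k(o\mid y)}\le e^\epsilon(e^\epsilon-1)^2\max_{|f|\le1}\operatorname{Var}\big(\mathbb E[f(y)\mid b]\big).$$
Finally, $e^\epsilon(e^\epsilon-1)^2\le9\epsilon^2$ for $\epsilon\le1$. ∎

**Optimality of Theorem 3.6.** We adapt the rare-label construction of Wu et al. (2023). Assume $T\ge D/\epsilon^2$ and $B\ge C\sqrt D\log T$. Let $\delta=c\,\epsilon^{-1}\sqrt{D/T}$ for a small constant $c$.

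Present each coordinate vector $e_j$ for $\lfloor T/D\rfloor$ rounds. Choose the probabilities $p_w(e_j)[+1]\in\{\delta,4\delta\}$ independently and uniformly, which the bound on $B$ permits. The posterior remains a product measure.

By Lemma 3.9, the messages carry at most $Cc^2$ nats about each coordinate. So in each round, with probability at least $1/2$, both values have posterior weight at least $1/4$. For any predicted probability $p$, the two KL-divergences sum to at least
$$(\sqrt\delta-\sqrt p)^2+(2\sqrt\delta-\sqrt p)^2\ge\delta/2.$$
The risk is therefore $\Omega(\delta T)=\Omega(\epsilon^{-1}\sqrt{DT})$, even in the well-specified case. ∎
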